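# On the Price of Causality in Channel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many channel simulation protocols transmit the index of one sample in a shared i.i.d. sequence. A causal rejection sampler (CRS) must accept or discard each sample before it sees the next, whereas a general sampler may look ahead without limit. In this paper, we ask how much index entropy this restriction costs, and show that the answer is Euler's constant. Concretely, for every target and proposal, some CRS is within $\gamma$ nats of the best sampler of any kind. The constant is optimal, and it is the limiting gap for all non-lattice product distributions with finite information variance. We also show that the worst-case regret of greedy rejection sampling is exactly $\int_0^1(1-e^{-t})\,dt/t$ nats. Finally, with one shared dither, a variant of the greedy sampler attains the causal lower bounds on codelength and runtime with equality.

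## I. Introduction

Suppose Alice and Bob share i.i.d. samples $X_1,X_2,\dots$ from a proposal $P$, and Alice wants Bob to obtain a sample from a target $Q$. She can do this by sending an index $N$ such that $X_N\sim Q$ [1]. Greedy rejection sampling (GRS) [1], [2] chooses the index causally, as a stopping time. The Poisson functional representation (PFR) [3] looks ahead.

Goc and Flamich [4] characterized the index entropy of causal samplers up to a constant. In terms of their channel simulation divergence $D_{CS}$ and its alternative version $D_{ACS}$, every CRS $K$ satisfies, in nats,
$$D_{CS}\le D_{ACS}\le \mathbb H[K],\qquad\text{while}\qquad \mathbb H[K_{\rm GRS}]\le D_{ACS}+\ln 2 .$$
These bounds do not say whether looking ahead can lower the entropy, or by how much.

Causal and non-causal samplers have been compared under moment costs [5] and exponential codelength costs [6], where they differ at first order. For Shannon entropy their first-order rates agree. Another line of work [7]–[10] locates the rate of a whole channel, conditioned on all the common randomness, within one nat. To our knowledge, the entropy gap between the two kinds of sampler has not been determined.

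*Contributions.* Let $R_{\rm all}$ and $R_{\rm causal}$ be the infima of the index entropy over all samplers and over all CRSs. We show that:

- For every $Q$ and $P$,
$$D_G\le R_{\rm all}\le R_{\rm causal}< D_G+\gamma,$$
where $D_G$ is the *Gumbel divergence* of Section III. Thus causality costs less than $\gamma$ nats, about $0.833$ bits.
- The gap $R_{\rm causal}-R_{\rm all}$ tends to $\gamma$ for narrow Laplace targets and for non-lattice products, including Gaussians.
- The supremum of $\mathbb H[K_{\rm GRS}]-R_{\rm all}$ is $\int_0^1(1-e^{-t})\,dt/t$ nats, about $1.149$ bits. The supremum of $\mathbb H[K_{\rm GRS}]-R_{\rm causal}$ is one bit.
- With a shared seed, the optimal causal codelength is exactly $D_{ACS}$, and Algorithm 1 attains it.

Appendix C gives a version of the first result in which Bob's code does not depend on $Q$.

> **Algorithm 1: Dithered greedy rejection sampling.**
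> **Input:** $r=dQ/dP$, shared samples $X_1,X_2,\ldots\sim P$, shared dither $\Theta\sim\mathcal U(0,1)$.
> Set $L_1\gets\Theta$. For $k=1,2,\dots$:
> 1. If $r(X_k)>L_k$, return $k$.
> 2. Set $L_{k+1}\gets \mathbb E_{X\sim P}[\max\{L_k,r(X)\}]$.

## II. Background

*Notation.* Entropies are in nats. We write $\mathbb H_b$ for binary entropy, $\mathsf h$ for differential entropy and $|I|$ for Lebesgue measure. Let
$$\phi(x)=-x\ln x,\quad \lambda(x)=-\ln(1-x),\quad \operatorname{logit}x=\ln\frac{x}{1-x},\quad \operatorname{Ein}(x)=\int_0^x\frac{1-e^{-t}}{t}\,dt .$$
Recall that $\mathbb E[\ln Z]=-\gamma$ for $Z\sim\mathrm{Exp}(1)$. We set $r=dQ/dP$ and call $w(h)=P(r>h)$ the width function. The divergences of [4] are
$$D_{CS}=\int_0^\infty\phi(w(h))\,dh,\qquad D_{ACS}=\int_0^\infty \mathbb H_b[w(h)]\,dh .$$
We assume $D_{KL}[Q\|P]<\infty$. Then $D_{ACS}\le D_{CS}+1<\infty$ by [4, Lemma IV.1].

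**Definition II.1 (Samplers).** A *sampler* is a positive integer random variable $N$ with $X_N\sim Q$. It is a *CRS* if it is a stopping time of a filtration $(\mathcal F_k)$ such that $X_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. A *seed* is a random variable $\Theta$ independent of $(X_k)$. For a CRS, the seed must be $\mathcal F_0$-measurable.

Private randomness is therefore allowed. As in [4], the codelength is $\mathbb H[N]$. When a seed is shared, it is $\mathbb H[N\mid\Theta]$.

*Reduction to the unit interval.* Let $V_k$ be fresh uniform variables and put
$$U_k=P\big(r>r(X_k)\big)+V_k\,P\big(r=r(X_k)\big).$$
The $U_k$ are i.i.d. uniform, and $r(X_k)=r^\downarrow(U_k)$, where $r^\downarrow$ is the decreasing rearrangement of $r$. For any sampler, $U_N$ has density $r^\downarrow$. Conversely, a sampler for $r^\downarrow$ that is run on $(U_k)$ gives $X_N\sim Q$. Both directions preserve causality. Hence we assume that $P=\mathcal U(0,1)$ and that $r$ is non-increasing, with $r(x)>h\iff x<w(h)$. Fubini's theorem gives
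$$\mathbb E_Q[f(X)]=\int_0^\infty\!\!\int_0^{w(h)}f(x)\,dx\,dh. \tag{1}$$

*Slices.* Let $I_1,I_2,\ldots\subseteq[0,\infty)$ be disjoint intervals with
$$|I_k|\le S_k:=1-\sum_{j<k}\int_{I_j}w .$$
At step $k$, accept with probability $|I_k\cap[0,r(X_k))|/S_k$. By induction, $\mathbb P[K\ge k]=S_k$, and on $\{K=k\}$ the output has density $|I_k\cap[0,r(x))|$. If the slices $I_k$ cover $\{w>0\}$, this is a CRS for $Q$.

Writing $\bar w_I$ for the mean of $w$ on $I$, define the *defect*
$$J(I)=|I|\,\mathbb H_b[\bar w_I]-\int_I\mathbb H_b[w]\ \ge 0 .$$
If $|I_k|=S_k$ for all $k$, the chain rule gives
$$\mathbb H[K]=D_{ACS}+\sum_kJ(I_k). \tag{2}$$

*Greedy rejection sampling* takes consecutive slices of length $S_k$, starting with $I_1=[0,1)$ [2]. To bound its defects, let $Y$ and $V$ be independent and uniform on $I$ and $(0,1)$, and let $B=\mathbf 1[V<w(Y)]$. Then
$$J(I)/|I|=\mathbb I[Y:B]\le\mathbb H[B\mid V]\le(\sup\nolimits_Iw-\inf\nolimits_Iw)\ln2 .$$
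Put $a=w(1)$ and $s=S_2=\int_1^\infty w$. Summing over $k\ge1$ recovers the bound of [4], and summing over $k\ge2$ refines it:
$$\mathbb H[K_{\rm GRS}]\le D_{ACS}+\ln2, \tag{3}$$
$$\mathbb H[K_{\rm GRS}]\le \mathbb H_b[s]+\int_1^\infty\mathbb H_b[w]+sa\ln 2. \tag{4}$$

## III. The Gumbel Divergence

In this section, we introduce the quantity that bounds the codelength of arbitrary samplers. It belongs to the family $D^\phi$ of [4, App. C].

**Definition III.1 (Gumbel Divergence).** Let $\psi(y)=-\int_0^y\ln\lambda(x)\,dx$. The Gumbel divergence of $Q$ from $P$ is
$$D_G=\int_0^\infty\psi(w(h))\,dh-\gamma .$$

The name reflects that $-\ln\lambda(X)$ is standard Gumbel under $P$. Since $\psi(y)=-\int_0^{\lambda(y)}e^{-t}\ln t\,dt$, we have
$$\psi(1)=\gamma,\qquad \max\psi=\psi(1-1/e)=\operatorname{Ein}(1)=0.7965\ldots$$

**Lemma III.1.** Let $\chi=\psi-\mathbb H_b$. Then:

(I) $D_G=\mathbb E_Q[-\ln\lambda(X)]-\gamma$ and $D_{ACS}=\mathbb E_Q[-\operatorname{logit}X]$. **(Scores)**

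(II) $y^2/4\le\chi(y)\le\gamma y$ on $[0,1]$. **(Slack)**

(III) $D_{CS}\le D_G\le D_{ACS}\le D_G+\gamma$. **(Comparison)**

*Proof.* (I) follows from (1).

(II): With $\lambda=\lambda(y)$, we have $\chi'(y)=\ln\frac{e^\lambda-1}{\lambda}$. This is increasing and at least $\lambda/2\ge y/2$. Also $\chi(0)=0$ and $\chi(1)=\gamma$.

(III): The last two inequalities follow from (II) and $\int w=1$. The function $\psi(y)-\gamma y-\phi(y)$ vanishes at $0$ and $1$, and its derivative $1-\gamma-\ln(\lambda(y)/y)$ is decreasing. It is therefore non-negative, which gives the first inequality. ∎

The next bound is the convex dual of the Gumbel-max formula. That duality is familiar from perturbation-based inference [11], and here we apply it to the ranks of the proposals.

**Theorem III.1.** For every sampler and every seed, $\mathbb H[N\mid\Theta]\ge D_G$.

*Proof.* Let $p_k=\mathbb P[N=k\mid\Theta]$. Given $\Theta$, the variables $\lambda(X_k)$ are i.i.d. $\mathrm{Exp}(1)$, so $Z=\inf_k\lambda(X_k)/p_k\sim\mathrm{Exp}(1)$. By the definition of $Z$,
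$$-\ln p_N\ge\ln Z-\ln\lambda(X_N).$$
Take expectations and use part (I) of Lemma III.1. ∎

By part (III), this strengthens the bound $\mathbb H[N]\ge D_{CS}$ conjectured in [4]. A counterpart of that conjecture for channels was proved in [7].

## IV. The Price of Causality

We first allow a seed, in which case the causal problem has an exact solution. Algorithm 1 is the level recursion of GRS, started at a random point.

**Theorem IV.1.** Every CRS satisfies $\mathbb H[K\mid\Theta]\ge D_{ACS}$ for every seed. Algorithm 1 is a CRS for $Q$ with
$$\mathbb H[K\mid\Theta]=D_{ACS},\qquad \mathbb E[K]=\operatorname{ess\,sup}r .$$

The runtime equals the lower bound of [4, Thm. III.1].

*Proof.* The converse is the seeded form of [4, App. E]. Condition on $\Theta$, and let $S_k=\mathbb P[K\ge k]$ and $q_k=\mathbb P[K=k]/S_k$. On $\{K=k\}$, the output has density at most $S_k$ and mass $S_kq_k$. Since $-\operatorname{logit}=\mathbb H_b'$ is decreasing,
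$$\mathbb E[-\operatorname{logit}X_K;\,K=k]\le S_k\mathbb H_b[q_k].$$
Sum over $k$, average over $\Theta$, and use Lemma III.1(I).

For achievability, let $G(h)=\mathbb E_P[\max\{h,r(X)\}]$. It is convex and non-decreasing, with right derivative $1-w(h)$. Regard $L_k$ as a function of the dither $\theta$. The chain rule gives
$$\mathbb P[K\ge k\mid\Theta=\theta]=\prod_{j<k}\big(1-w(L_j(\theta))\big)=L_k'(\theta).$$
Since $G(0)=1$, we have $L_k(1)=L_{k+1}(0)$. These values increase to $M=\operatorname{ess\,sup}r$, which is the least fixed point of $G$ when it is finite. Hence, for every $F\ge0$,
$$\sum_k\int_0^1F(L_k(\theta))L_k'(\theta)\,d\theta=\int_0^MF(h)\,dh .$$
Taking $F(h)=\mathbf 1[h<r(x)]$ shows that $K$ is finite and that $X_K$ has density $r$. Taking $F=\mathbb H_b[w]$ gives the entropy, and taking $F=1$ gives the runtime. ∎

With a seed, causality thus costs at most $D_{ACS}-D_G\le\gamma$. Our main result is that the seed is unnecessary.

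**Theorem IV.2.** There is a CRS with $\mathbb H[K]<D_G+\gamma$. Consequently, $R_{\rm causal}<R_{\rm all}+\gamma$.

*Proof.* We slice from the top down, starting at a random offset, and show that the slack $\chi$ pays for the expected defects.

*The slices.* Fix $M>0$. Let $v=w\mathbf 1_{[0,M)}$, $W(h)=\int_0^hv$ and $T(h)=h-W(h)$. The map $T$ is non-negative, non-decreasing and convex. Define
$$\eta(\tau)=M+(1-\tau)W(M)\quad(0\le\tau\le1),\qquad\eta(\tau+1)=T(\eta(\tau)).$$
The function $\eta$ is affine on $[0,2]$, so by induction it is convex on each $[k,k+2]$. Thus $\eta$ is convex on $[0,\infty)$, and it decreases to $0$.

For $\theta\sim\mathcal U(0,1)$, set
$$I_k=[\eta(\theta+k),\eta(\theta+k-1)),\qquad p_k=\int_{I_k}v .$$
Then $|I_k|=\sum_{j\ge k}p_j$. Computing defects with respect to $v$, we obtain as in (2)
$$\sum_k\phi(p_k)=\phi(W(M))+\int_0^M\mathbb H_b[w]+\sum_kJ(I_k). \tag{5}$$

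*Splitting the defects by width.* Let $J_y(I)$ be the defect of $\min\{v,y\}$ on $I$, and let $q_y$ be its mean there. Write $\{v>y\}=[0,\ell)$ and $t=|I\cap[0,\ell)|$. The map $y\mapsto J_y(I)$ is continuous on $[0,1]$ and locally Lipschitz inside, with
$$\frac{d}{dy}J_y(I)=t\,(\operatorname{logit}y-\operatorname{logit}q_y)\quad\text{a.e.}$$
The derivative vanishes unless $\ell$ is interior to $I$. Hence $\sum_kJ(I_k)=\int_0^1C(y)\,dy$, where $C(y)$ is the derivative for the one slice that contains $\ell$.

Fix $y\in(0,1)$ with $\ell>0$, and let $\sigma\ge1$ satisfy $\eta(\sigma)=\ell$. The relevant slice is $I=[\eta(\sigma+c),\eta(\sigma+c-1))$, where $c=(\theta-\sigma)\bmod1$ is uniform. We have $t=\eta(\sigma)-\eta(\sigma+c)$ and $W(\ell)=\eta(\sigma)-\eta(\sigma+1)$. Since $\eta$ is convex and non-increasing,
$$cW(\ell)\le t\le W(\ell),\qquad t\le c|I| .$$
Put $z=cW(\ell)/t\in[c,1]$. From $|I|q_y=ty+|I|-W(\ell)$ we get
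$$1-q_y=\frac{W(\ell)-ty}{|I|}\le z-cy .$$
Therefore $C(y)\le cW(\ell)\Phi(z)$, where
$$\Phi(z)=\frac{\operatorname{logit}y+\operatorname{logit}(z-cy)}{z}.$$

Let $\pi=z-cy$ and $x=\operatorname{logit}\pi$. Since $z\ge\pi$,
$$z^2\Phi'(z)=\frac{z}{\pi(1-\pi)}-x-\operatorname{logit}y\ \ge\ 1+e^x-x-\operatorname{logit}y\ \ge\ 2-\operatorname{logit}y .$$
Integrating from $z$ to $1$ and using $c(1/z-1)\le1-c$, we find
$$C(y)\le W(\ell)\Big[c\ln\frac{1-cy}{c(1-y)}+(1-c)(\operatorname{logit}y-2)_+\Big].$$
Averaging over $c$ gives $\mathbb E[C(y)]\le W(\ell)\kappa(y)$, where
$$\kappa(y)=\frac{\lambda(y)-y}{2y^2}+\frac12(\operatorname{logit}y-2)_+ .$$

Set $\tilde\psi(y)=\mathbb H_b[y]+y\int_0^y\kappa$. By Fubini's theorem and (5), some fixed $\theta$ satisfies
$$\sum_k\phi(p_k)\le\phi(W(M))+\int_0^\infty\tilde\psi(w). \tag{6}$$
In Appendix A, we show that $\tilde\psi<\psi$ on $(0,1]$.

*Removing the truncation.* Choose $n$ with $\eta(\theta+n)\le1/M$, and run the slices $I_1\cap[0,M),I_2,\dots,I_n$. The unused levels form a set $A\subseteq[0,1/M]\cup[M,\infty)$. All $n$ proposals are rejected with probability $\epsilon=\int_Aw$.

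In that event, run GRS for the residual density $|A\cap[0,r(x))|/\epsilon$. Its width function is a rescaled rearrangement of $w|_A$, so its $D_{ACS}$ equals $\epsilon^{-1}\int_A\mathbb H_b[w]$. The result is a CRS for $Q$, and (3) gives
$$\mathbb H[K]\le\sum_{k\le n}\phi(p_k)+\phi(\epsilon)+\int_A\mathbb H_b[w]+\epsilon\ln2 .$$
By (6), this is at most $\int\tilde\psi(w)+o(1)$ as $M\to\infty$. Since $\int\tilde\psi(w)<\int\psi(w)=D_G+\gamma$, any large enough $M$ works. ∎

## V. The Price of Greed

GRS slices from the bottom up. We now determine how much this can lose.

**Theorem V.1.** With suprema over all pairs $(Q,P)$,
$$\sup\big(\mathbb H[K_{\rm GRS}]-R_{\rm causal}\big)=\ln2,\qquad \sup\big(\mathbb H[K_{\rm GRS}]-R_{\rm all}\big)=\operatorname{Ein}(1).$$

*Proof. Lower bounds.* Let $(1-a)^n=1/2$, and take the two-level density $r(x)=\frac12+\frac1{2a}\mathbf 1[x<a]$, similar to the example in [4, App. F]. Accept the first of $X_1,\dots,X_n$ that falls below $a$, and otherwise accept $X_{n+1}$. This CRS has entropy $\mathbb H_b[a]/(2a)=D_{ACS}$. By (2), GRS exceeds this by at least $J([0,1))$, which tends to $\ln2$ as $n\to\infty$.

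Next, let $\mu=1-1/e$ and $(1-a)^n=1-\mu$, and take
$$r(x)=1-\mu+n(1-x)^{n-1}\mathbf 1[x<a].$$
Select the smallest of $X_1,\dots,X_n$ if it is below $a$, and otherwise select $X_{n+1}$. This sampler has entropy $\mathbb H_b[\mu]+\mu\ln n$. On the other hand, $J([0,1))\to\mathbb H_b[\mu]$, and Lemma III.1(I) gives
$$D_{ACS}=-\int_0^1e^{-t}\ln(e^{t/n}-1)\,dt=\mu\ln n+\operatorname{Ein}(1)+o(1).$$
By (2), the regret is at least $\operatorname{Ein}(1)-o(1)$.

*Upper bounds.* The first follows from (3) and Theorem IV.1. For the second, assume $Q\ne P$ and let $a,s>0$ be as in (4). Put
$$u=1-a-s=Q([a,1)),\qquad \alpha=\lambda(a),\qquad m=\ln(1/u)\in(0,\infty].$$
Let $N$ be any sampler, with masses $p_k$ and $p=\max_kp_k$. On $\{N=k\}$, the output has density at most $\min\{r,1\}$, so $p\le1-s$.

By (4), (1) and $\mathbb H_b\le\psi$,
$$\mathbb H[K_{\rm GRS}]\le sa\ln2+\mathbb H_b[s]-\psi(a)+\mathbb E[-\ln\lambda(X_N);\,X_N<a]. \tag{7}$$
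We now repeat the proof of Theorem III.1 using only the proposals below $a$. Let $Z=\inf\{\lambda(X_k)/p_k:X_k<a\}$. Then
$$-\ln\mathbb P[Z\ge z]=\sum_k\min\{p_kz,\alpha\}\le\min\{z,\ \alpha+(1-p)z\}.$$
Thus $Z$ stochastically dominates $\zeta(E)$, where $E\sim\mathrm{Exp}(1)$ and
$$\zeta(t)=\max\Big\{t,\frac{t-\alpha}{1-p}\Big\}.$$

On $\{X_N<a\}$ we have $-\ln\lambda(X_N)\le-\ln p_N-\ln Z$. This event has probability $1-u$, so
$$\mathbb E[-\ln p_N;X_N<a]\le\mathbb H[N]+u\ln p,\qquad \mathbb E[-\ln Z;X_N<a]\le-\int_0^me^{-t}\ln\zeta(t)\,dt .$$
Substituting into (7) gives $\mathbb H[K_{\rm GRS}]-\mathbb H[N]\le sa\ln2+\Gamma(a,p)$, where
$$\Gamma(a,p)=\mathbb H_b[s]-\psi(a)+u\ln p-\int_0^me^{-t}\ln\zeta(t)\,dt. \tag{8}$$
In Appendix B, we show that $sa\ln2+\Gamma(a,p)\le\operatorname{Ein}(1)$. ∎

## VI. Laplace and Product Distributions

This section shows that the constant $\gamma$ is approached by both families of examples studied in [4].

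*Laplace targets.* Let $P=\mathcal L(0,1)$ and $Q=\mathcal L(0,1/n)$ for an integer $n$. After the reduction of Section II, $r(x)=n(1-x)^{n-1}$. Lemma III.1(I) gives $D_G=\ln n$ and $D_{ACS}=\sum_{j<n}1/j$.

Among the first $n$ Laplace proposals, the one closest to the origin has law $Q$, and its index is uniform. Hence
$$R_{\rm all}=\ln n,\qquad \sum_{j=1}^{n-1}\frac1j\le R_{\rm causal}<\ln n+\gamma .$$
Theorem III.1 therefore holds with equality here. Letting $n\to\infty$ shows that $\gamma$ is optimal, with or without a seed.

*Product targets.* The next result covers every pair of distinct non-degenerate Gaussians.

**Theorem VI.1.** Suppose that under $Q$, the variable $\ln r(X)$ is non-lattice, with mean $D$ and variance $V<\infty$. For the pair $(Q^{\otimes d},P^{\otimes d})$, as $d\to\infty$,
$$R_{\rm causal}=dD+\tfrac12\ln(2\pi e\,dV)+o(1),\qquad R_{\rm all}=R_{\rm causal}-\gamma+o(1).$$
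The PFR attains $R_{\rm all}$ up to $o(1)$.

For channels, the $\frac12\ln d$ term appears in [7]. Li [9, Cor. 9] obtained an upper bound with the same constant as our $R_{\rm all}$, and we use his log-normal argument below.

*Proof.* Let $B_d=dD+\frac12\ln(2\pi e\,dV)$. By Theorems IV.1 and IV.2,
$$D_{ACS}\le R_{\rm causal}\le R_{\rm all}+\gamma\le\mathbb H[N_{\rm PFR}]+\gamma .$$
It suffices to bound the two ends. From here on, $r$, $w$ and $G$ refer to the product pair. Let $\Sigma=\ln r(X)$ with $X\sim Q^{\otimes d}$, and let $U$ be an independent uniform variable.

*The left end.* The variable $H=e^\Sigma U$ has density $w$. Thus $D_{CS}=dD-1+\mathsf h[\ln H]$, as in [7, Lemma IV.1]. Since $\phi(1-y)\ge y-y^2$,
$$D_{ACS}\ge dD+\mathsf h[\ln H]-\int w^2,\qquad \int w^2\le\mathbb E[\min\{1,1/H\}]\to0 .$$
Let $\varphi$ be the standard normal density. Stone's local limit theorem [12] states that for each fixed $\epsilon>0$, uniformly in $x$,
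$$\sqrt{dV}\,\mathbb P[x<\Sigma\le x+\epsilon]-\epsilon\,\varphi\Big(\frac{x-dD}{\sqrt{dV}}\Big)\to0 .$$
The density of $\ln H$ at $x$ is $\mathbb E[e^{x-\Sigma};\Sigma>x]$. Bounding the exponential between step functions shows that the density $f_d$ of $(\ln H-dD)/\sqrt{dV}$ tends to $\varphi$ uniformly. In particular $f_d\le1$ eventually, so Fatou's lemma gives $\liminf\int\phi(f_d)\ge\frac12\ln(2\pi e)$. Hence $D_{ACS}\ge B_d-o(1)$.

*The right end.* Given its output $X$, the PFR index $N$ is geometric with mean $\mu=G(r(X))$ [13] (see also [6, eq. (25)]). Let $\tilde N=N-U$, so that $\mathbb H[N]=\mathsf h[\tilde N]$. Given $X$, the density of $\tilde N/\mu$ is
$$(1-1/\mu)^{\lfloor\mu t\rfloor}\le e^{1-t},$$
and it tends to $e^{-t}$ as $\mu\to\infty$. Moreover, $0\le\ln(\mu/r)\le\ln(1+1/r)$. The last quantity tends to $0$ in probability, and its second moment is at most $\mathbb E[1/r(X)]\le1$.

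It follows that $\ln\tilde N-\Sigma$ has bounded second moment and mean $-\gamma+o(1)$. By the Gaussian maximum entropy bound,
$$\mathbb H[N]=\mathbb E[\ln\tilde N]+\mathsf h[\ln\tilde N]\le B_d-\gamma+o(1).\qquad∎$$

## VII. Discussion and Future Work

We found the exact worst-case entropy cost of two restrictions on a sampler. Requiring causality costs $\gamma$ nats, and requiring the greedy rule costs $\operatorname{Ein}(1)$ nats. We also identified $D_{ACS}$ as the exact causal optimum when a seed is shared.

Two questions remain open. First, we determined $R_{\rm all}$ exactly only for special pairs, and a general formula would be of interest. Second, when Bob's code must serve many targets, Appendix C bounds the price by $\gamma+o(1)$ only for samplers with finitely many candidates and small atoms. We do not know the sharp constant without these assumptions.

## Appendix A: The Slack Exceeds the Expected Defect

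**Lemma A.1.** For $y\in(0,1]$, we have $\Delta(y):=\chi(y)/y-\int_0^y\kappa>0$.

*Proof.* Write $\lambda=\lambda(y)$. Since $y\chi''(y)=(1-y/\lambda)/(1-y)$,
$$y\chi'(y)-\chi(y)=\int_0^yx\chi''(x)\,dx=\lambda-\operatorname{Ein}(\lambda).$$
Hence
$$2y^2\Delta'(y)=\nu:=\lambda+y-2\operatorname{Ein}(\lambda)-y^2(\operatorname{logit}y-2)_+ .$$
Regard $\nu$ as a function of $\lambda$, so that $\nu(0)=0$. Note that $y/\lambda=\int_0^1e^{-\lambda x}dx$ lies strictly between $e^{-\lambda}$ and $(1+e^{-\lambda})/2$.

Where $\operatorname{logit}y<2$, we have $\nu'=1+e^{-\lambda}-2y/\lambda>0$. Where $\operatorname{logit}y>2$, the identity $d(\operatorname{logit}y)/d\lambda=1/y$ gives
$$\nu'\le1+e^{-\lambda}-2y/\lambda-y=2(e^{-\lambda}-y/\lambda)<0 .$$
So $\Delta'$ starts positive and changes sign at most once. Finally, $\Delta(0+)=0$ and
$$\Delta(1)=\gamma-\tfrac12-\tfrac12\ln(1+e^{-2})>0.013 .\qquad∎$$

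## Appendix B: The Inequality Behind the Greedy Regret

**Lemma B.1.** Let $a,s>0$ with $a+s\le1$, and let $0<p\le1-s$. Then the function in (8) satisfies $sa\ln2+\Gamma(a,p)\le\operatorname{Ein}(1)$.

*Proof.* We consider two cases.

*Case 1: $m>7/2$.* We use $p\le1-s=a+u$, then $s+u=1-a$ and $\phi'\ge-1$:
$$\mathbb H_b[s]+u\ln p\le\phi(s)-a\ln(a+u)\le\mathbb H_b[a]+u .$$
Since $\zeta(t)\ge t$, Jensen's inequality gives
$$-\int_0^me^{-t}\ln\zeta(t)\,dt\le\gamma+\int_{7/2}^\infty e^{-t}\ln t\,dt\le\gamma+e^{-7/2}\ln\tfrac92<0.623 .$$
By Lemma III.1(II),
$$sa\ln2-\chi(a)\le a(1-a)\ln2-\frac{a^2}4\le\frac{(\ln2)^2}{1+4\ln2}<0.128 .$$
As $u<0.031$, the total is below $0.782<\operatorname{Ein}(1)$.

*Case 2: $m\le7/2$.* Keep $s$ fixed, and note that decreasing $a$ preserves this case. The two branches of $\zeta$ meet at $t=\alpha/p$, so
$$\partial_p\Gamma=\frac up-\frac{(e^{-\alpha/p}-u)_+}{1-p}.$$
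This has the sign of $u-pe^{-\alpha/p}$. The function $pe^{-\alpha/p}$ increases from $0$ to $1-a>u$ on $(0,1)$. Hence $\Gamma(a,\cdot)$ has a unique maximizer $p=e^{-b}$ in $(0,1)$. It is smooth in $a$ and is determined by
$$m=b+\alpha e^b .$$

Let $F(a)$ be the maximum. As $a\downarrow0$, we have $p\to1-s$ and $\zeta(t)\to t/s$, so $F(0+)=\psi(s)\le\operatorname{Ein}(1)$. It remains to show that $F'\le-s\ln2$.

Put $x=m-\alpha$, so that $x-b=\alpha(1-p)/p$ and $1-e^{-x}=se^\alpha$. At the maximizer,
$$F'(a)=\ln\alpha-\ln p-\ln\frac{x}{1-p}+e^\alpha\int_{\alpha/p}^m\frac{e^{-t}}{t-\alpha}\,dt=-\int_{x-b}^x\frac{1-e^{-t}}t\,dt\le-\frac{s\,b\,e^\alpha}{x}.$$
It therefore suffices to prove $b(1+\alpha)\ge x\ln2$. This is equivalent to
$$(m-b)\,f(b)\le(1-\ln2)\,b,\qquad f(b):=\ln2-(b+\ln2)e^{-b}.$$

The function $e^bf(b)$ is convex and vanishes at $0$ and $\ln2$, which settles $b\le\ln2$. For $b>\ln2$, the bound $f'\le2e^{-2}$ gives
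$$(m-b)f(b)\le2e^{-2}\big(\tfrac72-b\big)(b-\ln2)\le2e^{-2}\Big(\sqrt{7/2}-\sqrt{\ln2}\Big)^2b<0.3\,b .$$
Since $1-\ln2>0.3$, the proof is complete. ∎

## Appendix C: Codes That Do Not Depend on the Target

When a channel is simulated, $Q$ depends on Alice's input, and one code must serve all inputs. The following result converts any finite code into a code for causal samplers.

**Theorem C.1.** Let $g$ be a positive mass function on $\{1,\dots,n\}$, and let $\delta\in(0,1]$. There are a seed $\Theta$ and mass functions $g_\Theta$, depending only on $g$ and $\delta$, with the following property. For every target and every sampler $N\le n$ with $\max_k\mathbb P[N=k]\le\delta$, some CRS for the same target satisfies
$$\mathbb E[-\ln g_\Theta(K)]\le\mathbb E[-\ln g(N)]+\gamma+\frac\delta2\Big(1+\ln\Big(1+\frac2\delta\Big)\Big).$$

By the bound $p\le1-s$ of Section V, the condition on the atoms holds whenever the total variation distance between $Q$ and $P$ is at least $1-\delta$. The proof uses a randomly normalized code, as in [10], and the Gamma mixing variable of [9, Prop. 2].

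*Proof.* Let $t_0e^{t_0}=2/\delta$, so that $t_0\le\ln(1+2/\delta)$. Let $\xi=\min\{\xi_0,t_0\}$, where $\xi_0$ has density $te^{-t}$. Direct integration gives
$$\mathbb E[\min\{1,t/\xi\}]=\min\{1,\ 1-e^{-t}+\delta t/2\},$$
$$1-\mathbb E[\ln\xi]=\gamma+\int_{t_0}^\infty\frac{1+t}{t}e^{-t}dt\le\gamma+\frac\delta2(1+t_0).$$
The seed consists of $\xi$, an independent Poisson process $(T_i)$ of rate $n$, and independent uniform labels $A_i\in\{1,\dots,n\}$. Set
$$g_\Theta(i)=g(A_i)\,\xi e^{-\xi T_i}/Z,$$
where $Z$ is the normalizing constant. By Campbell's formula, $\mathbb E[Z]=1$.

Given the sampler $N$, let $\rho_k(x)=\mathbb P[N=k\mid X_k=x]$. Let $H$ have density $\omega(h)=\sum_kP(\rho_k>h)$. For $t>0$, choose a superlevel set $\bigcup_k\{k\}\times B_k$ of $\rho$ with total measure $\min\{t,n\}$, splitting ties as needed. Then
$$\mathbb E[\min\{1,t/\omega(H)\}]=\int\min\{\omega(h),t\}\,dh=\mathbb P[X_N\in B_N].$$

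Put $t_k=|B_k|$. Independently discard each index $k$ with probability $1-(1-e^{-t_k})/t_k\le t_k/2$. The probability that some retained index has $X_k\in B_k$ is at most $1-e^{-t}$. The probability that $N$ is discarded is at most $\delta t/2$. Therefore
$$\mathbb E[\min\{1,t/\omega(H)\}]\le\mathbb E[\min\{1,t/\xi\}]\qquad\text{for all }t>0 .$$

Strassen's theorem [14] states that integrable variables $Y,Y'$ with $\mathbb E\min\{Y,c\}\le\mathbb E\min\{Y',c\}$ for all $c$ can be coupled so that $\mathbb E[Y\mid Y']\le Y'$. Thus Alice can draw $H$ privately, given $\xi$, so that $\mathbb E[1/\omega(H)\mid\xi]\le1/\xi$.

She accepts the first $i$ with $\rho_{A_i}(X_i)>H$. Then $(A_K,X_K)$ has density $\rho_k(x)$, so it has the law of $(N,X_N)$. Given $(H,\xi)$, the time $T_K$ is exponential with rate $\omega(H)$, so $\mathbb E[\xi T_K]\le1$. Since $\mathbb E[\ln Z]\le0$,
$$\mathbb E[-\ln g_\Theta(K)]\le\mathbb E[-\ln g(N)]+1-\mathbb E[\ln\xi],$$
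which proves the claim. ∎
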